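# LIMITS OF THE CONVERSE GALE-KLEE-ROCKAFELLAR THEOREM: SIMULTANEOUS DISCONTINUITIES OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ernst proved that at each non-polyhedral point of a convex subset $C$ of a Euclidean space some convex function fails to be upper semi-continuous and, if $C$ is $F_\sigma$, some closed convex function is discontinuous. We ask when one function can serve many points. On an $F_\sigma$ domain, one convex function serves all the non-polyhedral points; this fails for a planar $G_\delta$ domain. For closed convex functions we prove a lower bound. There are a convex body in $\mathbb R^4$ and a convergent sequence of its non-polyhedral points such that the subsets of the sequence on which some closed convex function is everywhere discontinuous form a complete $\mathbf\Sigma^1_2$ family. In $\mathbb R^3$ the corresponding family, for a suitable countable set, is not analytic. On planar $F_\sigma$ domains, one closed convex function serves any countable set of non-polyhedral points.

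*2020 Mathematics Subject Classification.* Primary 52A20; Secondary 52A41, 03E15.

*Key words and phrases.* Closed convex functions, polyhedral points, conical points, condensation of singularities, complete $\mathbf\Sigma^1_2$ sets.

## 1. INTRODUCTION

In finite dimension, the discontinuities of a real-valued convex function lie on the relative boundary of its domain. Whether a given boundary point can be one of them depends only on the shape of the domain near that point. One half of this statement is due to Gale, Klee and Rockafellar ([6, Theorem 2]; see also [11, Theorem 10.2]).

**GKR Theorem.** *If a convex set $C$ is polyhedral at $x_0$, then all convex functions $f:C\to\mathbb R$ are upper semi-continuous at $x_0$, and the closed ones are continuous there.*

In the other direction, Goossens [7] found a closed convex function discontinuous at the apex of a circular cone, and Howe [8] dealt with the non-conical points of closed domains. The full converse is due to Ernst ([4, Theorem 2.4]), who later treated closed convex sets spanning a Banach space [5].

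**Ernst's Theorem.** *Suppose that the convex subset $C$ of a Euclidean space is not polyhedral at $x_0\in C$. Then some convex function $f:C\to\mathbb R$ fails to be upper semi-continuous at $x_0$. If $C$ is $F_\sigma$, then some closed convex function $f:C\to\mathbb R$ is discontinuous at $x_0$.*

Here the function depends on the point. This note studies how far that dependence can be removed. For the first assertion it can be removed entirely, provided that the $F_\sigma$ hypothesis is added (Theorem 2.3 and Example 2.4).

**Simultaneous Converse GKR Theorem.** *On every $F_\sigma$ convex subset of a Euclidean space, there is a real-valued convex function which is upper semi-continuous exactly at the polyhedral points. Some $G_\delta$ convex subset of the plane carries no such function.*

For the second assertion, call a set $S\subset C$ *singular* if some closed convex function $f:C\to\mathbb R$ is discontinuous at every point of $S$. Nothing is required of $f$ outside $S$. On an $F_\sigma$ domain, Ernst's theorem shows that finite sets of non-polyhedral points are singular. The boundary of a disk is not singular: a lower semi-continuous function on the circle has a point of continuity, and [3, Lemma 3.2] applies.

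This leaves the countable sets. By analogy with the principle of condensation of singularities, one might expect all countable sets of non-polyhedral points to be singular. This is true for planar $F_\sigma$ domains (Proposition 3.1). It is false in $\mathbb R^3$, where no Borel condition describes the countable singular sets (Theorem 3.3). Our main result (Theorem 4.4) gives the exact complexity in $\mathbb R^4$.

**Complexity Theorem.** *There are a convex body $C\subset\mathbb R^4$ and a convergent sequence $(x_n)$ of non-polyhedral points of $C$ such that*
$$\{A\subset\mathbb N:\ \{x_n:n\in A\}\text{ is singular}\}$$
*is a complete $\mathbf\Sigma^1_2$ set. The same holds for the family of compact singular subsets of $C$.*

The definition of a singular set is itself a $\mathbf\Sigma^1_2$ condition, so no characterization of lower projective complexity exists, even for one body and one convergent sequence. In particular, there is no theorem of the alternative saying that a set fails to be singular exactly when some obstruction exists, if obstructions range over a Polish space and are recognized by a Borel or coanalytic test.

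Natural complete $\mathbf\Sigma^1_2$ sets are known in pointwise convergence (Becker [1]), harmonic analysis (Becker, Kahane and Louveau [2]) and functional analysis (Kaufman [9]). Becker's theorem suggested the form of ours, and the coding by trees is standard. Our discontinuous functions come from families of half-spaces in which each point is cut off only finitely often, a device taken from [4, Lemma 2.3]. The main new ingredient is a body in which a discontinuity at $x_n$ imposes a prescribed finite disjunction of unboundedness conditions (Theorem 4.2).

**1.1. Definitions and notation.** Throughout, $X$ is a Euclidean space, $\mathbb N=\{1,2,\dots\}$, and a convex body is a compact convex set with non-empty interior. A convex set $C$ is *polyhedral* at $x\in C$ if it coincides near $x$ with a finite intersection of closed half-spaces. It is *conical* at $x$ if it coincides near $x$ with a closed convex cone with apex $x$.

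We use the basic properties of faces from [11, §18], counting $\emptyset$ as a face. Each point $y$ of a closed convex set $K$ lies in the relative interior of exactly one face, denoted $F(y)$, which is the smallest face containing $y$. A face $F$ satisfies $F=K\cap\operatorname{aff}F$, and a face properly contained in $F$ has smaller dimension.

A function $f:C\to\mathbb R$ is *closed* if its extension by $+\infty$ is lower semi-continuous on $X$. Continuity is always relative to $C$. If $f$ and $g$ are real-valued and lower semi-continuous, and $f+g$ is continuous at $x$, then so is $f=(f+g)-g$. Hence finite unions of singular sets are singular.

A non-empty $F_\sigma$ convex set $C$ carries a closed convex function $g_C:C\to\mathbb R$ (see [4, proof of Proposition 2.1]). Being closed, $g_C$ tends to $+\infty$ at every point of $\overline C\setminus C$. Therefore, for each $x\in C$,

$$\text{either } C \text{ and } \overline C \text{ coincide near } x,\quad\text{or}\quad \limsup_{y\to x}g_C(y)=+\infty. \tag{1.1}$$

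For descriptive set theory we follow [10]. The subsets of a countable set carry the product topology, and the compact subsets of $C$ carry the Hausdorff topology. A set is $\mathbf\Sigma^1_2$ if it is the projection of a coanalytic subset of a product of Polish spaces. It is *complete* $\mathbf\Sigma^1_2$ if, in addition, every $\mathbf\Sigma^1_2$ subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. The complement of such a set is not $\mathbf\Sigma^1_2$. The first $k$ terms of a sequence $\beta$ are denoted $\beta|k$.

Finally, we fix a map $j\mapsto(a(j),b(j))$ from $\mathbb N$ to $\{0,1\}\times\mathbb N$ which takes every value infinitely often.

## 2. ONE CONVEX FUNCTION FOR ALL THE NON-POLYHEDRAL POINTS

The function will be a sum of terms, each supported by one face. The following elementary fact supplies enough faces.

**Lemma 2.1.** *If the closed convex set $K$ is not polyhedral at $x$, and $U$ is a neighborhood of $x$, then the family $\{F(y):y\in K\cap U\}$ is infinite.*

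*Proof of Lemma 2.1.* Let $Q\subset U$ be a closed cube centered at $x$, and let $e$ be an extreme point of $K\cap Q$. Let $F'$ be the face of $Q$ having $e$ in its relative interior. By [11, Theorem 6.5], $e$ lies in the relative interior of $F(e)\cap F'$, so this intersection is $\{e\}$. If the family were finite, $K\cap Q$ would have finitely many extreme points and would be a polytope. $\square$

**Proposition 2.2.** *On every closed convex set $K\subset X$, there is a convex function $f:K\to[0,+\infty[$ which is unbounded near each non-polyhedral point.*

*Proof of Proposition 2.2.* We may assume that non-polyhedral points exist. From a countable base of $X$, keep the sets containing such a point, and list them in a sequence $(U_n)$ in which each occurs infinitely often.

Suppose that faces $F_1,\dots,F_{n-1}$ have been chosen. Let $\mathcal G_n$ be the finite family of all intersections of one or more of them. To each subfamily of $\mathcal G_n$ associate the smallest face containing its union. This gives finitely many faces, so Lemma 2.1 provides $y_n\in K\cap U_n$ such that $F_n=F(y_n)$ is none of them.

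Let $H_n$ be the smallest face containing all those members of $\mathcal G_n$ which lie in $F_n$. Then $H_n\subsetneq F_n$, so $y_n\notin\operatorname{aff}H_n$. Choose an affine function $\ell_n$ vanishing on $H_n$ with $\ell_n(y_n)=n$, and set
$$f_n=|\ell_n|\ \text{ on } F_n,\qquad f_n=0\ \text{ on } K\setminus F_n.$$
This function is convex, because it is non-negative and a segment of $K$ whose relative interior meets $F_n$ lies in $F_n$.

We claim that each $x\in K$ satisfies $f_n(x)=0$ for all large $n$. Let $I=\{n:x\in F_n\}$, which we may assume non-empty. Choose a non-empty finite set $I_0\subset I$ for which $G=\bigcap_{n\in I_0}F_n$ has the least possible dimension. For $n\in I$, the face $G\cap F_n$ has the same dimension as $G$, so $G\subset F_n$. If moreover $n>\max I_0$, then $G\in\mathcal G_n$, whence $x\in G\subset H_n$. This proves the claim.

Thus $f=\sum_nf_n$ is real-valued and convex, and $f(y_n)\ge n$ for every $n$. $\square$

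**Theorem 2.3.** *Let $C\subset X$ be an $F_\sigma$ convex set. There is a convex function $C\to\mathbb R$ which is unbounded above near each non-polyhedral point of $C$. It is upper semi-continuous exactly at the polyhedral points.*

*Proof of Theorem 2.3.* Apply Proposition 2.2 to $\overline C$, restrict the resulting function to $C$, and add $g_C$. The first assertion follows from (1.1), and the second then follows from the GKR theorem. $\square$

The $F_\sigma$ hypothesis cannot be dropped.

**Example 2.4.** Let $E$ be a Cantor subset of the unit circle and $K=\operatorname{conv}E$. The edges $[c_n,d_n]$ of $K$ are pairwise disjoint; let $m_n$ be their midpoints. The set
$$C=K\setminus\bigcup_n\big([c_n,d_n]\setminus\{m_n\}\big)$$
is $G_\delta$, and it is not polyhedral at any $m_n$. It is convex, since the open segment between two of its points lies in the interior of $K$. We claim that *every convex function $f:C\to\mathbb R$ is upper semi-continuous at some $m_n$.*

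Let $\bar f:K\to\,]-\infty,+\infty]$ be the lower semi-continuous hull of $f$. It is convex, satisfies $\bar f\le f$ on $C$, and equals $f$ on the interior of $K$ ([11, Theorem 7.4]). It is finite on $E$ outside a countable set. By Baire's theorem, it is bounded above on a non-empty relatively open subset of $E$. This subset contains both ends of some edge $[c_n,d_n]$.

So $\bar f$ is finite on a triangle formed by this edge and an interior point of $K$. The triangle is a neighborhood of $m_n$ in $K$, and the GKR theorem makes $\bar f$ upper semi-continuous at $m_n$. All other points of $C$ near $m_n$ are interior to $K$. Hence
$$\limsup_{y\to m_n,\ y\ne m_n}f(y)\le\bar f(m_n)\le f(m_n).$$

## 3. CLOSED CONVEX FUNCTIONS IN DIMENSIONS TWO AND THREE

We first record that only conical points can prevent a countable set of non-polyhedral points from being singular. This is a routine extension of the results of Howe and Ernst.

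**Proposition 3.1.** *Let $S$ be a countable set of non-polyhedral points of an $F_\sigma$ convex set $C\subset X$. If $C$ is conical at only finitely many points of $S$, then $S$ is singular. This is always the case when $\dim X\le2$.*

*Proof of Proposition 3.1.* Let $K=\overline C$. For $x\in K$, the gauge
$$\mu_x(y)=\inf\{\gamma>0:\ y-x\in\gamma(K-x)\}$$
is convex and lower semi-continuous on $X$, vanishes at $x$, and satisfies $K=\{\mu_x\le1\}$ ([11, Corollary 9.7.1]).

Suppose that $\mu_x|_K$ is continuous at $x$. Then $\mu_x<1$ on $K\cap B$ for some closed ball $B$ centered at $x$. By homogeneity, $K$ and the cone $\{\mu_x<+\infty\}$ have the same trace on $B$, so $K$ is conical at $x$.

Let $(x_n)$ list the non-conical points of $S$. By the above and (1.1), the closed convex function $g_C+\sum_n2^{-n}\mu_{x_n}$ is discontinuous at each $x_n$. Ernst's theorem handles the finitely many remaining points. In dimension at most two, every closed convex cone is polyhedral, so there are none. $\square$

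At conical points we use unbounded functions, produced as follows.

**Proposition 3.2.** *Let $Z\subset X$ be compact, and let $S$ be a countable subset of $C=\operatorname{conv}Z$. For $x\in S$ and $i\in\mathbb N$, let $\ell_{x,i}$ be an affine function which vanishes at $x$ and is positive somewhere on $C$. Assume that, for each $z\in Z$, only finitely many pairs $(x,i)$ satisfy $\ell_{x,i}(z)>0$. Then $S$ is singular.*

*Proof of Proposition 3.2.* After scaling, $\ell_{x,i}(z_{x,i})=i^2$ for some $z_{x,i}\in C$. The function $f=\sum_{x,i}\max(\ell_{x,i},0)$ is convex and lower semi-continuous. It is finite on $Z$, hence on $C$. The points $x+(z_{x,i}-x)/i$ belong to $C$ and tend to $x$, and $f$ is at least $i$ at the $i$-th of them. $\square$

The next example is a cap body, that is, a ball with circular cones attached.

**Theorem 3.3.** *There are a convex body $C\subset\mathbb R^3$ and a countable set $S\subset C$, near each point of which $C$ is a circular cone with apex at that point, such that the family of singular subsets of $S$ is not analytic. In particular, $S$ is not singular.*

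*Proof of Theorem 3.3.* Let $\mathbb S$ be the unit sphere. For each finite sequence $\tau$ of positive integers, we choose a point $v_\tau$ with $1<\|v_\tau\|\le2$ and a closed spherical cap $V_\tau$. Write
$$\Delta_\tau=\{z\in\mathbb S:z\cdot v_\tau\ge1\},\qquad\Gamma_\tau=\{z\in\mathbb S:z\cdot v_\tau=1\}.$$
We require that:

*a)* $\Delta_\tau$ lies in the interior of $V_\tau$ relative to $\mathbb S$;

*b)* the caps $V_{\tau j}$, $j\in\mathbb N$, are pairwise disjoint and lie in $V_\tau\setminus\Delta_\tau$;

*c)* for each $m\in\mathbb N$, every open set meeting $\Gamma_\tau$ contains some $V_{\tau j}$ with $b(j)=m$.

To achieve this, given $V_\tau$ and $v_\tau$, take points $w_j\in\Gamma_\tau$ such that $\{w_j:b(j)=m\}$ is dense in $\Gamma_\tau$ for each $m$. Then choose the $V_{\tau j}$ one after another, with $V_{\tau j}$ inside the ball of radius $1/j$ about $w_j$. There is always room, as the finitely many caps already chosen stay away from $\Delta_\tau$.

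The caps $\Delta_\tau$ are pairwise disjoint, so the set $R=\{z\in\mathbb S:z\cdot v_\tau\le1\ \forall\tau\}$ contains all the circles $\Gamma_\tau$. Put
$$C=\{x\in\mathbb R^3:x\cdot z\le1\ \ \forall z\in R\},\qquad S=\{v_\tau\}_\tau,\qquad Z=R\cup S.$$
The set $C$ contains $S$ and the unit ball. Its boundary contains $R$ and the segments $[v_\tau,z]$, $z\in\Gamma_\tau$. Together these meet every ray from the origin, so they form the whole boundary. Hence $C=\operatorname{conv}Z$, and near $v_\tau$ the body $C$ coincides with $\operatorname{conv}(\{v_\tau\}\cup\Gamma_\tau)$. The radii of the disjoint caps $\Delta_\tau$ tend to zero, so all accumulation points of $S$ lie in $R$. Thus $Z$ and the sets $Z\setminus\{v_\tau\}$ are compact.

For a tree $T$ on $\mathbb N$, let $S_T=\{v_\tau:b(\tau)\in T\}$, where $b$ is applied termwise. The map $T\mapsto S_T$ is continuous, and the trees without an infinite branch form a non-analytic set ([10, §27.A]). It therefore suffices to prove that $S_T$ is singular exactly when $T$ has no infinite branch.

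Suppose that $\beta$ is an infinite branch of $T$ and that a closed convex function $f$ is discontinuous at every point of $S_T$. If $f$ is bounded above on $\Gamma_\tau$, convexity makes it upper semi-continuous, hence continuous, at $v_\tau$. So $f$ is unbounded above on $\Gamma_\tau$ whenever $b(\tau)\in T$.

Start from the empty sequence $\tau_0$. Given $\tau_k$ with $b(\tau_k)=\beta|k$, lower semi-continuity and *c)* give $\tau_{k+1}=\tau_kj$ such that $b(j)=\beta_{k+1}$ and $f>k$ on $V_{\tau_{k+1}}$. These nested compact subsets of $C$ have a common point, where $f$ cannot be finite. This is a contradiction.

Suppose now that $T$ has no infinite branch. Let $z\in\Gamma_\tau$, and let $W$ be an open neighborhood of $z$. For $\varepsilon>0$, the affine function
$$\ell(x)=(x-v_\tau)\cdot\big(z+\varepsilon(z-v_\tau)\big)$$
vanishes at $v_\tau$ and is positive at $z$. As $\varepsilon\to0$, it tends uniformly on $Z$ to $x\cdot z-1$, which is negative on the compact set $Z\setminus(W\cup\{v_\tau\})$. So $\ell\le0$ on $Z\setminus W$ for small $\varepsilon$.

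For each $\tau$ with $b(\tau)\in T$, apply this to pairwise disjoint open sets $W_{\tau,i}$, $i\in\mathbb N$, which meet $\Gamma_\tau$ and lie in the cone $\{\lambda z:\lambda>0,\ z\in V_\tau\}$. The indices $\tau$ whose cones contain a given point form a chain, and only finitely many of them satisfy $b(\tau)\in T$. Proposition 3.2 shows that $S_T$ is singular. $\square$

## 4. CLOSED CONVEX FUNCTIONS IN DIMENSION FOUR

In Theorem 3.3, a discontinuity at an apex forces unboundedness on one prescribed set. With a fourth dimension, we can force unboundedness on at least one of finitely many prescribed sets, leaving the function free to choose which. We first show that this yields the desired complexity.

Let $\Omega$ be the compact space of all subsets of $\mathbb N$. For finite $\sigma\in\Omega$, put
$$\Omega_\sigma=\{\omega\in\Omega:\ \omega\cap[1,\max\sigma]=\sigma\},$$
where $\max\emptyset=0$. We call $\sigma$ an *initial segment* of each $\omega\in\Omega_\sigma$. A *node* is a finite subset of $\mathbb N$ of even cardinality.

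Fix a sequence $(G_n)_{n\in\mathbb N}$ of non-empty finite families of nodes, in which every such family occurs, and such that
$$\sigma\subset[1,n]\qquad\forall\sigma\in G_n.$$
Any enumeration acquires this property once enough copies of $\{\emptyset\}$ are inserted.

Given maps $p:\Omega\to C$ and $f:C\to\mathbb R$, we call a node $\sigma$ *active* for $f$ if
$$\sup_{i>\max\sigma}f\big(p(\sigma\cup\{i\})\big)=+\infty.$$

**Proposition 4.1.** *Let $C$ be a convex body, $p:\Omega\to C$ a continuous map, and $(x_n)$ a sequence in $C$. Assume that:*

*i) if a closed convex function $f:C\to\mathbb R$ is discontinuous at $x_n$, then some node of $G_n$ is active for $f$;*

*ii) if $N$ is a set of nodes and no $\omega\in\Omega$ has infinitely many initial segments in $N$, then $\{x_n:G_n\cap N\neq\emptyset\}$ is singular.*

*Then, for every $\mathbf\Sigma^1_2$ set $E\subset\mathbb N^{\mathbb N}$, there is a continuous map $\xi\mapsto A(\xi)\in\Omega$ such that $\xi\in E$ if and only if $\{x_n:n\in A(\xi)\}$ is singular.*

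*Proof of Proposition 4.1.* Since $\mathbb N^{\mathbb N}$ embeds in $\{0,1\}^{\mathbb N}$ as a $G_\delta$ set, $E$ is the projection of a coanalytic subset of $\mathbb N^{\mathbb N}\times\{0,1\}^{\mathbb N}$. The complement of this subset is the projection of a closed subset of $\mathbb N^{\mathbb N}\times\{0,1\}^{\mathbb N}\times\mathbb N^{\mathbb N}$. Hence there is a tree $T$ on $\mathbb N\times\{0,1\}\times\mathbb N$ such that

$$\xi\in E\iff\exists\alpha\in\{0,1\}^{\mathbb N}\ \ \forall\beta\in\mathbb N^{\mathbb N}\ \ \exists k\quad(\xi|k,\alpha|k,\beta|k)\notin T. \tag{4.1}$$

For a node $\sigma=\{m_1<\dots<m_{2k}\}$, set
$$a(\sigma)=(a(m_2),a(m_4),\dots,a(m_{2k})),\qquad b(\sigma)=(b(m_2),b(m_4),\dots,b(m_{2k})).$$
Call $\sigma$ *$\xi$-admissible* if $(\xi|k,a(\sigma),b(\sigma))\in T$. Let $O_\sigma$ be the open set of those $\alpha\in\{0,1\}^{\mathbb N}$ which extend $a(\sigma)$. Define
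$$A(\xi)=\Big\{n:\ \text{every }\sigma\in G_n\text{ is $\xi$-admissible, and }\bigcup_{\sigma\in G_n}O_\sigma=\{0,1\}^{\mathbb N}\Big\}.$$
Whether $n\in A(\xi)$ depends on finitely many terms of $\xi$, so this map is continuous.

Let $\xi\in E$, and take $\alpha$ as in (4.1). The set $N$ of $\xi$-admissible nodes $\sigma$ with $\alpha\in O_\sigma$ meets $G_n$ for every $n\in A(\xi)$. If some $\omega=\{m_1<m_2<\cdots\}$ had infinitely many initial segments in $N$, then $\beta=(b(m_2),b(m_4),\dots)$ would contradict the choice of $\alpha$. By *ii)*, the set $\{x_n:n\in A(\xi)\}$ is singular.

Conversely, let a closed convex function $f$ be discontinuous at $x_n$ for all $n\in A(\xi)$. Consider the sets $O_\sigma$ for which $\sigma$ is $\xi$-admissible and not active. They do not cover $\{0,1\}^{\mathbb N}$. Otherwise a finite subcover would be indexed by some $G_n$ with $n\in A(\xi)$, contrary to *i)*. Choose $\alpha$ outside their union.

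We show that $\alpha$ satisfies (4.1). If not, there is $\beta$ with $(\xi|k,\alpha|k,\beta|k)\in T$ for all $k$. Then every node $\sigma$ with
$$a(\sigma)=\alpha|k,\qquad b(\sigma)=\beta|k \tag{4.2}$$
for some $k\ge0$ is active.

Start from $\sigma_0=\emptyset$, and suppose that $\sigma_k$ satisfies (4.2). Pick $i>\max\sigma_k$ with $f(p(\sigma_k\cup\{i\}))>k$. Each member of $\Omega_{\sigma_k\cup\{i,j\}}$, for $j>i$, agrees with $\sigma_k\cup\{i\}$ on $[1,j-1]$. Since $f\circ p$ is lower semi-continuous, it exceeds $k$ on this set for all large $j$. Choose such a $j$ with $(a(j),b(j))=(\alpha_{k+1},\beta_{k+1})$, and put $\sigma_{k+1}=\sigma_k\cup\{i,j\}$.

The set $\omega=\bigcup_k\sigma_k$ then satisfies $f(p(\omega))>k$ for every $k$, which is impossible. Hence $\xi\in E$. $\square$

We now build the body.

**Theorem 4.2.** *There are a convex body $C\subset\mathbb R^4$, a continuous map $p:\Omega\to C$, and distinct points $x_n\in C$ converging to $0$, which satisfy conditions i) and ii) of Proposition 4.1.*

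*Proof of Theorem 4.2.* For a finite or infinite set $\omega=\{m_1<m_2<\cdots\}$, put
$$u(\omega)=\sum_k3^{-m_k},\qquad s(\omega)=\sum_{k\text{ even}}3^{-m_k},\qquad p(\omega)=\big(u(\omega),\,u(\omega)^2,\,s(\omega),\,1\big).$$
These maps are continuous, with $0\le u\le\frac12$ and $0\le s\le\frac18$. The numbers $u(\sigma)$, $\sigma\subset[1,n]$, are distinct multiples of $3^{-n}$, and $0\le u(\omega)-u(\omega\cap[1,n])\le\frac123^{-n}$. Consequently, for $\sigma\subset[1,n]$,

$$\omega\cap[1,n]\neq\sigma\ \Longrightarrow\ \operatorname{dist}\Big(u(\omega),\big[u(\sigma),u(\sigma)+\tfrac123^{-n}\big]\Big)\ge\tfrac123^{-n}. \tag{4.3}$$

Set $\theta_n=9^{-n}$ for $n\ge0$. The point $x_n$ will lie inside a segment of $C$. After projection along that segment, $p(\Omega)$ becomes the planar set of points $(u,u^2+\theta_ns)$. The following lemma places beneath this set a convex broken line whose vertices, with finitely many exceptions, come from $G_n$.

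**Lemma 4.3.** *Fix $n\in\mathbb N$, and put $J_\sigma=[u(\sigma),u(\sigma)+\theta_n]$ for $\sigma\in G_n$. There are a continuous convex function $\psi_n:[0,1]\to[-1,2]$ and a finite set $B_n\subset[0,1]$ such that:*

*a) $\psi_n(u(\omega))\le u(\omega)^2+\theta_ns(\omega)$ for every $\omega\in\Omega$;*

*b) if $\omega=\sigma\cup\{i\}$ with $\sigma\in G_n$ and $i>2n$, then equality holds in a), and $\psi_n$ is not differentiable at $u(\omega)$;*

*c) $B_n$ contains $0$, $1$ and the endpoints of the intervals $J_\sigma$, but no interior point of these intervals;*

*d) $\psi_n$ is affine on each component of the complement in $[0,1]$ of the compact set*
$$R_n=B_n\cup\{u(\sigma)+3^{-i}:\ \sigma\in G_n,\ i>2n\}.$$

*Proof of Lemma 4.3.* On $J_\sigma$, let $\chi_\sigma$ be the piecewise affine interpolant of $t^2$ at the points $u(\sigma)$ and $u(\sigma)+3^{-i}$, $i\ge2n$. Extend it to $[0,1]$ by the tangents to $t^2$ at the endpoints of $J_\sigma$. Then $\chi_\sigma$ is continuous and convex, with values in $[-1,1]$, and
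$$\chi_\sigma(t)\ge t^2\ \text{ on }J_\sigma,\qquad\chi_\sigma(t)=t^2-\operatorname{dist}(t,J_\sigma)^2\ \text{ off }J_\sigma.$$
Define
$$\psi_n=\max_{\sigma\in G_n}\big(\chi_\sigma+\theta_ns(\sigma)\big).$$

To prove *a)*, fix $\sigma\in G_n$ and $\omega\in\Omega$, and write $t=u(\omega)$. We must check that
$$\chi_\sigma(t)-t^2\le\theta_n\big(s(\omega)-s(\sigma)\big). \tag{4.4}$$
If $\omega\cap[1,n]\ne\sigma$, the left side is at most $-\theta_n/4$ by (4.3), while the right side is at least $-\theta_n/8$.

If $\omega\cap[1,n]=\sigma$, the right side is non-negative. So we may assume that $t\in J_\sigma$ and that $t$ is not an interpolation point. Then $\omega\setminus\sigma$ has at least two elements, and the two smallest, $i<j$, satisfy $i>2n$. The number $t$ lies between the consecutive interpolation points $t_0=u(\sigma)+3^{-i}$ and $t_1=u(\sigma)+3^{1-i}$. Hence
$$\chi_\sigma(t)-t^2=(t-t_0)(t_1-t)\le\tfrac323^{-j}\cdot2\cdot3^{-i}\le\theta_n3^{-j}.$$
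As $\sigma$ has even cardinality, $j$ occupies an even position in $\omega$. Thus $s(\omega)-s(\sigma)\ge3^{-j}$, and (4.4) follows.

For distinct $\sigma,\tau\in G_n$, the intervals $J_\sigma$ and $J_\tau$ are at distance at least $\frac123^{-n}$. So $\chi_\tau(t)+\theta_ns(\tau)<t^2$ on $J_\sigma$, and therefore $\psi_n=\chi_\sigma+\theta_ns(\sigma)$ on $J_\sigma$. Since $s(\sigma\cup\{i\})=s(\sigma)$ for $i>2n$, this gives *b)*.

On each of the finitely many components of $[0,1]\setminus\bigcup_\sigma J_\sigma$, the function $\psi_n$ is a maximum of finitely many affine functions. Let $B_n$ consist of its break points in these components, together with $0$, $1$ and the endpoints of the $J_\sigma$. Then *c)* and *d)* hold. $\square$

We resume the proof of Theorem 4.2.

*Step 1: the body.* Put $q(\lambda,\lambda')=(0,\lambda\lambda',-\lambda-\lambda',0)$ and $\varepsilon_n=\theta_n^2/10$. Define
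$$q_n=q(\theta_n,\theta_{n+1})\quad(n\ge0),\qquad x_n=q(\theta_n,\theta_n)\quad(n\ge1),$$
$$r_{n,t}=(1-\varepsilon_n)x_n+\varepsilon_n\big(t,\psi_n(t),0,1\big)\quad(n\ge1,\ t\in B_n),$$
and set
$$Z=p(\Omega)\cup\{0\}\cup\{q_n:n\ge0\}\cup\{r_{n,t}:n\ge1,\ t\in B_n\},\qquad C=\operatorname{conv}Z.$$
The points $q_n$ and $r_{n,t}$ tend to $0$ as $n\to\infty$, so $Z$ is compact. The vectors $q_0$, $q_1$, $p(\emptyset)$, $p(\{1\})$ are linearly independent, so $C$ is a convex body. As $q$ is symmetric and affine in each variable, $x_n\in\,]q_{n-1},q_n[\,\subset C$. The points $x_n$ are distinct and tend to $0$.

Consider the affine map $\pi_n:\mathbb R^4\to\mathbb R^3$,
$$\pi_n(z)=\big(z_1,\ z_2+\theta_nz_3+\theta_n^2(1-z_4),\ z_4\big).$$
We have $\pi_n(q(\lambda,\lambda'))=(0,(\theta_n-\lambda)(\theta_n-\lambda'),0)$. In particular, the line $\pi_n^{-1}(0)$ is the one through $q_{n-1}$, $x_n$ and $q_n$. On $Z$, the map $\pi_n$ takes the following values:

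$$\pi_n(p(\omega))=\big(u(\omega),\ u(\omega)^2+\theta_ns(\omega),\ 1\big), \tag{4.5}$$

$$\pi_n(0)=(0,\theta_n^2,0),\qquad\pi_n(q_m)\in\{0\}\times[0,+\infty[\,\times\{0\}, \tag{4.6}$$

$$\pi_n(r_{n,t})=\varepsilon_n\big(t,\psi_n(t),1\big), \tag{4.7}$$

$$\pi_n(r_{m,t})=\varepsilon_m(t,h,1)\ \text{ with }h>2\qquad(m\ne n). \tag{4.8}$$

For (4.8), note that $|\theta_n-\theta_m|\ge\frac89\theta_m$, so that
$$h=\psi_m(t)+\frac{1-\varepsilon_m}{\varepsilon_m}(\theta_n-\theta_m)^2\ge-1+9\cdot\frac{64}{81}>2.$$

*Step 2: condition i).* Let
$$Y_n=\{0\}\cup\{r_{n,t}:t\in B_n\}\cup\{p(\sigma\cup\{i\}):\sigma\in G_n,\ i>2n\},$$
and let $\mathcal K_n$ be the convex cone generated by $\pi_n(Y_n)$. By (4.5)–(4.7) and part *b)* of the lemma, $\mathcal K_n$ contains $(0,1,0)$ and the points $(t,\psi_n(t),1)$, $t\in R_n$. By part *d)*, it contains every $(t,h,1)$ with $t\in[0,1]$ and $h\ge\psi_n(t)$. Part *a)* and (4.5)–(4.8) now give $\pi_n(Z)\subset\mathcal K_n$. Hence $\pi_n(C)\subset\mathcal K_n$.

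For $z\in C$, we can therefore write $\pi_n(z)$ as a finite sum
$$\pi_n(z)=\sum_k\mu_k\,\pi_n(y_k),\qquad\mu_k\ge0,\quad y_k\in Y_n.$$
The linear form $w\mapsto w_2+2w_3$ is at least $\varepsilon_n$ on $\pi_n(Y_n)$, and $\pi_n(x_n)=0$. So the total mass $\mu=\sum_k\mu_k$ tends to $0$ as $z\to x_n$. For $z$ near $x_n$, define $z'$ by
$$z=(1-\mu)z'+\sum_k\mu_ky_k.$$
Then $\pi_n(z')=0$, and $z'\to x_n$ as $z\to x_n$. Thus $z'\in\,]q_{n-1},q_n[$ when $z$ is close enough to $x_n$.

Let $f$ be a closed convex function for which no node of $G_n$ is active. Then $M=\sup_{Y_n}f$ is finite, and
$$f(z)\le(1-\mu)f(z')+\mu M.$$
The restriction of $f$ to $]q_{n-1},q_n[$ is continuous, so the right side tends to $f(x_n)$. Being also lower semi-continuous, $f$ is continuous at $x_n$. This proves *i)*.

*Step 3: condition ii).* Fix $n$, a node $\sigma\in G_n$ and $i>2n$. We construct an affine function $\ell$ on $\mathbb R^4$ such that

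$$\ell(x_n)=0,\qquad\ell\big(p(\sigma\cup\{i\})\big)>0,\qquad\{z\in Z:\ell(z)>0\}\subset p(\Omega_{\sigma\cup\{i\}}). \tag{4.9}$$

Let $I$ be the open interval with center $c=u(\sigma)+3^{-i}$ and radius $\frac123^{-i}$. It lies in the interior of $J_\sigma$, so it misses $B_n$. Let $\kappa t+\kappa'$ be the affine function which agrees with $\psi_n$ at the endpoints of $I$. By convexity, it is at most $\psi_n$ on $[0,1]\setminus I$, and hence at most $2$ on all of $[0,1]$. By part *b)* of the lemma, it exceeds $\psi_n$ at $c$. Set
$$\ell(z)=\kappa w_1-w_2+\kappa'w_3,\qquad\text{where }w=\pi_n(z).$$

The first two relations in (4.9) follow from $\pi_n(x_n)=0$, (4.5) and part *b)*. By (4.6)–(4.8), we have $\ell\le0$ at $0$, at every $q_m$ and at every $r_{m,t}$. If $\ell(p(\omega))>0$, then $u(\omega)\in I$ by (4.5) and part *a)*. Applying (4.3) to the set $\sigma\cup\{i\}\subset[1,i]$ gives $\omega\cap[1,i]=\sigma\cup\{i\}$. This proves (4.9).

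Now let $N$ be as in *ii)*. For each $n$ with $G_n\cap N\ne\emptyset$, choose $\sigma_n\in G_n\cap N$, and let $\ell_{n,i}$, $i>2n$, be the corresponding functions. None of them is positive on $Z\setminus p(\Omega)$. If $\ell_{n,i}(p(\omega))>0$, then $\sigma_n$ is an initial segment of $\omega$, and $i$ is the next element of $\omega$. For a given $\omega$ this leaves finitely many values of $i$, and for each of them finitely many $n<i/2$. Proposition 3.2 yields *ii)*. $\square$

Combining Proposition 4.1 and Theorem 4.2, we obtain the main result.

**Theorem 4.4.** *There are a convex body $C\subset\mathbb R^4$ and a convergent sequence $(x_n)$ of distinct non-polyhedral points of $C$ such that:*

*i) the family $\mathcal S=\{A\subset\mathbb N:\{x_n:n\in A\}\text{ is singular}\}$ is complete $\mathbf\Sigma^1_2$;*

*ii) the family of compact singular subsets of $C$ is complete $\mathbf\Sigma^1_2$;*

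*iii) every closed convex function $f:C\to\mathbb R$ is continuous at infinitely many of the points $x_n$.*

*Proof of Theorem 4.4.* Take $C$ and $(x_n)$ from Theorem 4.2. Condition *ii)* of Proposition 4.1, with $N=G_n$, shows that $\{x_n\}$ is singular. By the GKR theorem, $C$ is not polyhedral at $x_n$.

We first check that both families are $\mathbf\Sigma^1_2$. By [11, Theorem 12.1] and the Lindelöf property, the closed convex functions on $C$ are exactly the suprema $f=\sup_k\ell_k$ of sequences of affine functions for which the supremum is finite on $C$. Finiteness at every point of $C$ is a coanalytic condition on $(\ell_k)\in(\mathbb R^5)^{\mathbb N}$.

Let $D$ be a countable dense subset of $C$. Such a function $f$ is discontinuous at $x\in C$ if and only if there are rationals $\rho<\rho'$ with
$$\forall k\ \ \ell_k(x)\le\rho\qquad\text{and}\qquad\forall m\ \exists k\ \exists y\in D\ \ \big(\|y-x\|<1/m,\ \ \ell_k(y)>\rho'\big).$$
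This is a Borel condition on $(x,(\ell_k))$. Requiring it at every point of the given set, and then asking for the existence of $(\ell_k)$, yields a $\mathbf\Sigma^1_2$ condition in both cases. Assertion *i)* now follows from Proposition 4.1.

The non-polyhedral points form a closed subset of $C$, so $0$ is one of them. By Ernst's theorem, $\{0\}$ is singular. Hence $A\in\mathcal S$ if and only if the compact set $\{0\}\cup\{x_n:n\in A\}$ is singular. This set depends continuously on $A$, which proves *ii)*.

Finally, $\mathcal S$ contains the finite sets and is stable under subsets and finite unions. If it contained a cofinite set, it would contain every subset of $\mathbb N$, contrary to *i)*. This proves *iii)*. $\square$

Since $C$ may be placed in any larger Euclidean space, the same complexity occurs for compact convex domains in every space of dimension at least four. We have not determined the exact complexity in dimension three, where Theorem 3.3 gives only a lower bound.
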